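# THE SHARP COST OF NORMAL APPROXIMATION IN NESTED AIRLINE SEAT ALLOCATION

Claude

*Autonomous unpublished manuscript*

This paper determines how much revenue is lost when protection levels for a single flight leg are computed from normal distributions fitted to the demands. The demands are independent, lower fares book first, and each demand is a sum of independent pieces of bounded exponential scale, as Poisson and binomial demands are. We show that the expected loss on the whole flight is at most a constant number of full fares. It is $O(\log^2\sigma/\sigma)$ full fares when the standard deviation $\sigma$ of full-fare demand is large. The constants depend only on the scale of the pieces, and not on the number of classes, the fares or the capacity. An example with continuous demands and many fare classes shows that no rule that sets fixed nested protection levels from means and variances has a better worst-case rate. The upper bound rests on a method for transferring a Gaussian first-passage time, over an arbitrary boundary, to a non-Gaussian random walk without changing its distribution.

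---

An airline that sells one cabin at several fares must decide how many seats to withhold from early discount customers. The best decision depends on the full distributions of demand, but a forecast commonly supplies only a mean and a variance for each fare class. The usual remedy is to treat the demands as normal. This paper asks what that remedy costs, and whether the same information could be put to better use.

When the distributions are known, the problem is solved. Littlewood (1972) treated two classes, and Curry (1990), Wollmer (1992) and Brumelle and McGill (1993) treated any number. Let the fares be $f_1>\dots>f_n$, and let $S_k$ be the total demand of the $k$ highest classes. Brumelle and McGill showed that, for continuous demands, protection levels are optimal if

$$f_{k+1}=f_1\Pr[S_1>p_1,\ \dots,\ S_k>p_k],\qquad k=1,\dots,n-1. \tag{1}$$

They suggested solving (1) with fitted normal distributions, and Robinson (1995) gave a Monte Carlo method for solving such equations. We call the result the *normal-fit policy*. We are not aware of any earlier bound on its loss that is uniform in the number of classes.

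Related work is of three kinds. First, if nothing is known beyond a mean and a variance, a loss proportional to the standard deviation is unavoidable even in the two-class, or newsvendor, problem (Perakis and Roels 2008). Some assumption on the composition of demand is therefore needed.

Second, Gaussian approximations have been analyzed for a fixed model whose volume grows. Reiman and Wang (2008) and Atar and Reiman (2012) obtain losses of smaller order than the standard deviation in network problems. Li, Wang and Zhang (2026) obtain a constant loss under customer choice by means of a Gaussian benchmark. Arlotto et al. (2026) obtain a constant loss for protection-level policies under arrival patterns more general than ours, using the exact distributions. Their constant grows with the number of classes. In queueing design, Randhawa (2016) shows that an approximate solution can have a vanishing loss. The reason, which we also exploit, is that the objective is flat at its optimum.

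Third, (1) with normal demands is a discrete inverse first-passage problem (Anulova 1980, Ekström and Janson 2016). Refined Brownian approximations for boundary crossing, such as that of Keener (2013), require a smooth boundary, and arbitrary fares do not produce one. The couplings of Komlós, Major and Tusnády (1976) and Sakhanenko (1984) require no smoothness. However, their error grows with the total variance, and they look ahead along the path, so they do not preserve stopping times.

This paper makes the following contributions.

1. We bound the loss of the normal-fit policy uniformly in the number of classes, the fares and the capacity. No nondegeneracy condition is imposed, and demands may be discrete or continuous.
2. We show that the bound has the best possible order among all rules that choose fixed nested protection levels from means and variances.
3. We show that the true demands admit a randomized stopping rule that has exactly the probabilities required by (1) and departs from the normal levels by a logarithmic number of seats.

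Specifically, suppose that the demands have *grain* $B$ in the sense of Section 1. This holds, for example, when demand comes from independent parties of at most $B$ passengers. If $\sigma$ is the standard deviation of full-fare demand, the normal-fit policy loses at most an absolute constant times

$$f_1B\,\frac{\log^2(2+\sigma/B)}{1+\sigma/B}. \tag{2}$$

For every sufficiently large $\sigma/B$, we construct two instances of grain $B$ with the same fares, capacity, means and variances. Every vector of nested protection levels loses a constant multiple of (2) on one of them. With two classes and a fixed fare ratio, the Berry–Esseen theorem gives a loss of order at most $1/\sigma$. The extra factor in the example arises because the effect of skewness accumulates over many scales, and the number of classes used is a power of $\sigma/B$.

Section 1 gives the model, and Section 2 expresses the loss in terms of a stopping rule. Section 3 proves the upper bound. Section 4 proves the lower bound and makes a comparison with the EMSR heuristics.

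## 1. NOTATION AND ASSUMPTIONS

There are $C$ seats and $n\ge2$ classes with fares $f_1>\dots>f_n>0$. The demands $X_1,\dots,X_n$ are nonnegative and independent. Class $n$ books first and class 1 last, and there are no cancellations. Put

$$S_k=X_1+\dots+X_k,\qquad t_k=\operatorname{Var}S_k,\qquad \sigma^2=t_1>0 .$$

An *admissible policy* sells $y_k\in[0,X_k]$ seats to class $k$, with $\sum y_k\le C$. The quantity $y_k$ may depend on $X_k,\dots,X_n$ and on independent randomization. Let $V^*$ be the supremum of $E\sum f_ky_k$ over admissible policies.

A vector $p$ is *nested* if $0=p_0\le p_1\le\dots\le p_{n-1}\le p_n=C$. Under these protection levels, the number of seats left for classes $1,\dots,k$ is given by

$$s_n=C,\qquad s_k=\max(p_k,\ s_{k+1}-X_{k+1}), \tag{3}$$

and $y_k=s_k-s_{k-1}$. Write $R(p)$ for the expected revenue and $\operatorname{Loss}(p)=V^*-R(p)$.

A demand $X$ has *grain* $B$ if $X-EX$ is distributed as a finite sum of independent, mean-zero *pieces* $\xi$, each satisfying

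$$E[\xi^2e^{|\xi|/B}]\le 3E\xi^2<\infty. \tag{4}$$

Any sum of independent requests with values in $[0,B]$ has grain $B$. So does a nonnegative infinitely divisible variable whose Lévy measure $\Pi$ satisfies

$$\int x^2e^{x/B}\,\Pi(dx)<3\int x^2\,\Pi(dx). \tag{5}$$

To see this, split $X-EX$ into $m$ identically distributed pieces. Then $|\xi|\le\xi+2EX/m$, and differentiation of the moment generating function shows that $mE[\xi^2e^{\xi/B}]$ tends to the left side of (5). Thus Poisson demand has grain 1, and gamma demand with scale parameter at most $B/3$ has grain $B$.

Let $W_1,W_2,\dots$ be the partial sums of independent normal variables with the same means and variances as $X_1,X_2,\dots$. Since $\sigma>0$, the equations

$$f_{k+1}=f_1\Pr[W_1>b_1,\ \dots,\ W_k>b_k],\qquad k=1,\dots,n-1, \tag{6}$$

can be solved successively. Their solution need not be increasing, integer or within the capacity. A *normal-fit policy* is any vector

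$$p_k=\min\{C,\ \max(0,b_1',\dots,b_k')\},\qquad k=1,\dots,n-1, \tag{7}$$

with $|b'_k-b_k|\le B$ for all $k$. When $B\ge1$, this allows rounding to whole seats.

We write $u\lesssim v$ or $u=O(v)$ when $|u|$ is at most an absolute constant times $v$. By a change of units, all proofs take $f_1=1$ and $B=1$.

## 2. THE LOSS FUNCTION

Call a random index $\tau\in\{1,\dots,n\}$ a *fare clock* if, for each $k$, the event $\{\tau\ge k\}$ has probability $f_k$ and is independent of $(X_k,\dots,X_n)$. If $p$ solves (1), then the first $k<n$ with $S_k\le p_k$, or $n$ if there is none, is a fare clock. The next lemma is a dual form of the optimality of (1). It is related to optimal stopping with a prescribed distribution (Beiglböck et al. 2018).

For a nested $p$, iteration of (3) gives

$$M_k:=s_k-S_k=\max_{k\le j\le n}(p_j-S_j),\qquad s_0=M_1^+ .$$

**Lemma 1.** *For every fare clock $\tau$, we have $V^*\le E\min(S_\tau,C)$. For every nested $p$,*

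$$E\min(S_\tau,C)-R(p)=E\big[M_1^+-M_\tau^+\big]+E\big[(\min(S_\tau,C)-s_\tau)^+\big], \tag{8}$$

*and both integrands are nonnegative.*

**Proof.** Take the randomization of a policy to be independent of the demands and of $\tau$. Then $y_k$ is independent of $\{\tau\ge k\}$, so

$$E\sum_kf_ky_k=E\sum_{k\le\tau}y_k\le E\min(S_\tau,C).$$

In particular, $R(p)=E[s_\tau-M_1^+]$. Since $s_\tau\le C$, the negative part of $\min(S_\tau,C)-s_\tau$ is $M_\tau^+$. This gives (8). Finally, $M_1\ge M_\tau$. ∎

We will use a fare clock that is close to a first-passage time. For a real vector $b$ and $l<n$, define its *discrepancy* by

$$\Delta_l(b)=\max\Big\{0,\ \max_{k\le l,\ k<\tau}(b_k-S_k),\ (S_\tau-b_\tau)I_{[\tau\le l]}\Big\}.$$

The next lemma shows that a discrepancy is costly only when the remaining seats and the remaining demand nearly balance.

**Lemma 2.** *Let $p$ be obtained from a real vector $b'$ by (7), and let $\Delta_l=\Delta_l(b')$. For any fare clock and any partition of $\{1,\dots,n-1\}$ into intervals $[k,l]$,*

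$$\operatorname{Loss}(p)\le2\sum_{[k,l]}E\big[\Delta_l\,I_{[|M_k|\le\Delta_l]}\big]. \tag{9}$$

**Proof.** Demands are nonnegative, so $p_j-S_j\le\Delta_l$ whenever $j\le l$ and $j<\tau$.

Suppose that the first integrand in (8) is positive. Then $M_1=p_j-S_j>0$ for some $j<\tau$. For the interval $[k,l]$ containing $j$, we have $0<M_k=M_1\le\Delta_l$, and the integrand is at most $\Delta_l$.

Suppose that the second integrand is positive. Then $p_\tau\le s_\tau<C$, so $\tau<n$ and $p_\tau\ge b'_\tau$. For the interval $[k,l]$ containing $\tau$,

$$-\Delta_l\le p_\tau-S_\tau\le M_\tau<0 .$$

The integrand is at most $-M_\tau\le\Delta_l$. Also, $M_k$ is the maximum of $M_\tau$ and the terms $p_j-S_j$ with $k\le j<\tau$, so $|M_k|\le\Delta_l$. ∎

## 3. NEAR-OPTIMALITY OF THE NORMAL PROTECTION LEVELS

This section constructs a fare clock with logarithmic discrepancy. A particle moves by the true demand pieces. After each piece it receives a small correction, chosen so that its distribution is exactly a smoothed version of that of the surviving Gaussian walk. The main task is to show that the corrections have a small sum.

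Matching the marginals of another process is in the spirit of Gyöngy (1986). The corrections are controlled by an energy estimate in the tradition of Nash (1958), combined with an inequality of Hardy type.

### 3.1. Smoothing the Gaussian Survivors

For $0<\theta\le1/16$, let $\lambda(x)=\theta e^{\theta x}/(1+e^{\theta x})^2$ be the logistic density. Until $\theta$ is fixed in Lemma 4, implied constants do not depend on it.

**Lemma 3.** *Let $q$ be the convolution of $\lambda$ with a finite, nonzero, log-concave measure. Put $w=q'/q$, $h=-w'$ and $\Omega=w^2+h$. Then*

$$|w|\le\theta,\qquad 0\le h\le2\theta^2,\qquad |h'|\le5\theta h,\qquad |\Omega'|\le7\theta\Omega, \tag{10}$$

$$|q''|\le q\Omega,\qquad |q'''|\le8\theta q\Omega. \tag{11}$$

**Proof.** The function $\ell=\lambda'/\lambda$ satisfies $|\ell|\le\theta$ and $\ell'=-2\theta\lambda$, and $|\lambda''|\le\theta^2\lambda$. Hence $|w|\le\theta$ and $h=w^2-q''/q\le2\theta^2$.

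Suppose first that the measure has a smooth, positive, log-concave density $u$ with bounded derivative. Write $q'=u'*\lambda=u*\lambda'$ and $q''=u'*\lambda'$. Symmetrizing $q'^2-qq''$, as in the composition formula of Karlin (1968), gives

$$q(x)^2h(x)=2\theta\iiint_{z<y<z'}\big[u'(z)u(z')-u(z)u'(z')\big]\,\lambda(x-z)\lambda(x-y)\lambda(x-z')\,dz\,dy\,dz'.$$

The bracket is nonnegative by log-concavity. Both $\log\lambda$ and $\log q$ are $\theta$-Lipschitz. Therefore $h\ge0$ and $h(x+r)\le e^{5\theta|r|}h(x)$. The general case follows by convolving the measure with a normal distribution whose variance tends to zero.

The remaining bounds follow from $\Omega'=-2wh+h'$, $q''/q=w^2-h$ and $q'''/q=w^3-3wh-h'$. ∎

### 3.2. The Correction for One Piece

Let $q$ be as in Lemma 3. Let $\xi$ be a piece satisfying (4) with $B=1$, and put $a=E\xi^2$. With $Z$ standard normal, define

$$\bar q(x)=Eq(x-\xi),\qquad \tilde q(x)=Eq(x-\sqrt a\,Z).$$

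These are positive continuous densities of equal mass. Let $T$ be the increasing map that carries $\bar q$ to $\tilde q$, so that $\tilde q(T(x))T'(x)=\bar q(x)$.

**Lemma 4.** *There is an absolute choice of $\theta$ with the following property. For all such $q$ and $\xi$, we have $|T(x)-x|\le a$. Moreover, if $m\ge0$, $\int m^3/q<\infty$ and $\bar m(x)=Em(x-\xi)$, then*

$$\int\frac{\bar m(x)^3}{\bar q(x)}\,\frac{e^{3\theta|T(x)-x|}}{T'(x)}\,dx\ \le\ \int\frac{m(x)^3}{q(x)}\,dx. \tag{12}$$

**Proof.** The case $a=0$ is trivial. Otherwise, Jensen's inequality and (4) give $ae^{\sqrt a}\le3a$, so $a<2$. Also, $Ee^{|\xi|}\lesssim1$ and $E|\xi|^3e^{|\xi|/2}\lesssim a$, and the same bounds hold for $\sqrt aZ$. Since $\log q$ is $\theta$-Lipschitz, both $\bar q/q$ and $\tilde q/q$ lie between positive absolute constants, and $\log\tilde q$ is $\theta$-Lipschitz.

*Step 1: The size of the correction.* The variables $\xi$ and $\sqrt aZ$ have the same first two moments, and $(q\Omega)(x+r)\le e^{8\theta|r|}(q\Omega)(x)$. Taylor's theorem and (11) give

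$$\Big|\int_{-\infty}^x(\bar q-\tilde q)\Big|\lesssim a\,q(x)\Omega(x),\qquad |\bar q(x)-\tilde q(x)|\lesssim\theta a\,q(x)\Omega(x).$$

Now $\tilde q\gtrsim q(x)$ on $[x-1,x+1]$, and $\Omega\le3\theta^2$. For small $\theta$, it follows that $|T(x)-x|\lesssim a\Omega(x)$, and hence that $|T(x)-x|\le a$. Since $1/T'(x)=\tilde q(T(x))/\bar q(x)$,

$$e^{3\theta|T(x)-x|}/T'(x)\le1+O(\theta a\,\Omega(x)). \tag{13}$$

*Step 2: The decrease caused by the piece.* Put $G=(m^3/q)^{1/2}$ and

$$\mathcal D=\int G^2-\int\bar m^3/\bar q .$$

Since $m=G^{2/3}q^{1/3}$, two applications of Hölder's inequality give

$$\frac{\bar m(x)^3}{\bar q(x)}\le\big(EG(x-\xi)\big)^2,\qquad 
\frac{\bar m(x)^3}{\bar q(x)}\le E\big[G(x-\xi)^2\big]\,\frac{\big(E\sqrt{q(x-\xi)}\big)^2}{\bar q(x)}. \tag{14}$$

Let $\xi'$ be an independent copy of $\xi$, and put $\chi=\xi-\xi'$. With $\|\cdot\|$ denoting the $L^2$ norm, the first inequality in (14) yields

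$$\mathcal D\ge\tfrac12E\|G-G(\cdot-\chi)\|^2. \tag{15}$$

Let $\mathcal A$ be the event that $|\xi|\le4$ and $|\xi'|\le4$. By (4) and Chebyshev's inequality,

$$E[\chi^2I_{\mathcal A}]\ge2a-2(3ae^{-4}+a^2/16)\ge a. \tag{16}$$

Put $v(x)=\operatorname{Var}\big(\sqrt{q(x-\xi)}\big)/\bar q(x)$. Since $(\sqrt q)'=w\sqrt q/2$, the mean value theorem on $\mathcal A$ gives $v(x)\gtrsim a\inf_{|y-x|\le4}w(y)^2$.

Let $w_-(x)$ and $w_+(x)$ be the infimum and supremum of $|w|$ on $[x-8,x+8]$. The second inequality in (14), together with $\Pr[|\xi|\le4]\ge7/8$, yields

$$\mathcal D\ge\int G(x)^2\,Ev(x+\xi)\,dx\gtrsim a\int w_-^2G^2. \tag{17}$$

*Step 3: The curvature term.* For $|\chi|\le8$, (10) gives $\chi^2h(x)\lesssim\chi\,[w(x)-w(x+\chi)]$. Multiply by $G^2$, integrate, and move the difference onto $G^2$:

$$\begin{aligned}
\chi^2\int hG^2&\lesssim\chi\int w(x)\big[G(x)^2-G(x-\chi)^2\big]dx\\
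&\le2|\chi|\,\|G-G(\cdot-\chi)\|\,\|w_+G\|\\
&\le\|G-G(\cdot-\chi)\|^2+\chi^2\|w_+G\|^2.
\end{aligned}$$

Taking expectations on $\mathcal A$ and using (15) and (16), we obtain

$$a\int hG^2\lesssim\mathcal D+a\int w_+^2G^2 .$$

By (10), $w_+\le w_-+O(h)$, so $w_+^2\le2w_-^2+O(\theta^2h)$. Together with (17), this gives

$$a\int(h+w_+^2)G^2\lesssim\mathcal D+\theta^2a\int hG^2 .$$

All these integrals are finite. For small $\theta$, the last term can be absorbed on the left, and so $a\int\Omega G^2\lesssim\mathcal D$.

*Step 4: Conclusion.* By (14) and (10),

$$\int\Omega\,\bar m^3/\bar q\le\int G(x)^2E\Omega(x+\xi)\,dx\lesssim\int\Omega G^2 .$$

Thus (13) bounds the left side of (12) by $\int G^2-\mathcal D+O(\theta\mathcal D)$. This is at most $\int G^2$ when $\theta$ is small. ∎

From now on, $\theta$ is fixed at this value.

### 3.3. Transferring the First-Passage Time

**Theorem 1.** *Suppose that the demands have grain 1, that $f_1=1$, and that $b$ solves (6). On a suitably enlarged probability space there is a fare clock such that, for all $l<n$ and $r\ge0$,*

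$$\Pr[\Delta_l(b)>r]\lesssim(1+t_l)^2e^{-cr}, \tag{18}$$

*where $c>0$ is an absolute constant.*

**Proof.** List the pieces of classes $1,\dots,n-1$ in order as $\xi_1,\xi_2,\dots$, with variances $a_1,a_2,\dots$. A deterministic class is given one piece equal to zero. Let $\hat S_i=\xi_1+\dots+\xi_i$, and let $\hat W_i$ be a centered Gaussian walk with the same step variances.

Put $\beta_i=b_k-ES_k$ if $i$ is the last piece of class $k$, and $\beta_i=-\infty$ otherwise. Let $\nu^G$ be the first $i$ with $\hat W_i\le\beta_i$, or $\infty$ if there is none. Let $\zeta$ be an independent variable with density $\lambda$.

Denote by $q_i$ and $\tilde q_i$ the subprobability densities of $\hat W_i+\zeta$ on $\{\nu^G>i\}$ and on $\{\nu^G\ge i\}$, respectively. Then $q_0=\lambda$, $q_i\le\tilde q_i$, and $\tilde q_i(x)=Eq_{i-1}(x-\sqrt{a_i}Z)$. Log-concavity is preserved by Gaussian convolution (Prékopa 1973) and by restriction to a half-line. Hence Lemmas 3 and 4 apply to every $q_{i-1}$. Let $T_i$ be the map associated with $q_{i-1}$ and $\xi_i$.

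*Construction.* Start a particle at an independent point $x_0$ with density $\lambda$, and put

$$x_i=T_i(x_{i-1}+\xi_i).$$

After step $i$, kill a living particle with probability $1-q_i(x_i)/\tilde q_i(x_i)$. Let $\nu$ be the step at which it is killed, or $\infty$ if it survives. By induction, $x_i$ has density $q_i$ on $\{\nu>i\}$ and density $\tilde q_i-q_i$ on $\{\nu=i\}$.

Let $\tau$ be the class containing piece $\nu$, with $\tau=n$ if $\nu=\infty$. By (6), $\Pr[\tau\ge k]=f_k$. This event depends only on the pieces of classes $1,\dots,k-1$ and on independent randomization. Thus $\tau$ is a fare clock.

*The total correction.* Put $D_i=x_i-x_0-\hat S_i$. Lemma 4 gives $|D_i-D_{i-1}|\le a_i$. Fix a sign, and let $m_i$ be the density of the measure

$$E\big[e^{\pm\theta D_i}I_{[\nu>i,\ x_i\in\,\cdot\,]}\big].$$

Let $\tilde m_i$ be the corresponding density with $\nu\ge i$. Then

$$\tilde m_i(T_i(x))\,T_i'(x)=e^{\pm\theta(T_i(x)-x)}Em_{i-1}(x-\xi_i).$$

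A change of variables and (12) give $\int\tilde m_i^3/\tilde q_i\le\int m_{i-1}^3/q_{i-1}$. Killing multiplies $\tilde m_i$ and $\tilde q_i$ by the same factor, which is at most one. Therefore

$$\int m_i^3/q_i\le\int m_0^3/q_0=\int\lambda^2\le1 .$$

Suppose that $i=0$ or that piece $i$ belongs to one of the first $l$ classes. The Hölder and Cauchy–Schwarz inequalities give

$$\int m_i\le\Big(\int\sqrt{q_i}\Big)^{2/3}\le\Big(\pi\int(1+x^2)q_i(x)\,dx\Big)^{1/3}\lesssim1+t_l .$$

Using both signs, we obtain

$$E\big[e^{\theta|D_i|}I_{[\nu>i]}\big]\lesssim1+t_l. \tag{19}$$

*The discrepancy.* Divide the pieces of the first $l$ classes into at most $1+t_l$ consecutive groups, each of total variance at most 4. Consider a group $J=\{i_0+1,\dots,i_1\}$. It contributes to $\Delta_l(b)$ only if $\nu>i_0$.

Let $F(\nu,x)$ be the largest of $0$, the numbers $\beta_i-x$ for $i\in J$ with $i<\nu$, and the number $x-\beta_\nu$ if $\nu\in J$. Put $j=\min(\nu,i_1)$, and let $\operatorname{osc}$ denote the maximum minus the minimum over $J$. Since $|x_j-\hat S_j|\le|x_0|+|D_{i_0}|+4$, the contribution of the group is at most

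$$F(\nu,x_j)+|x_0|+|D_{i_0}|+4+\operatorname{osc}\hat S. \tag{20}$$

By the densities identified in the construction, $F(\nu,x_j)$ on $\{\nu>i_0\}$ has the same distribution as

$$F\big(\nu^G,\ \hat W_{\min(\nu^G,i_1)}+\zeta\big)\quad\text{on }\{\nu^G>i_0\}.$$

The latter is at most $\operatorname{osc}\hat W+|\zeta|$.

Condition (4) gives $Ee^{\pm\xi_i}\le e^{3a_i/2}$. By Doob's inequality, both oscillations have exponential tails with absolute constants. So do $x_0$ and $\zeta$. With (19), the probability that $\nu>i_0$ and (20) exceeds $r$ is $O((1+t_l)e^{-cr})$. Summing over the groups proves (18). ∎

### 3.4. The Revenue Bound

**Theorem 2.** *In the model of Section 1, suppose that all demands have grain $B$. Every normal-fit policy $p$ satisfies*

$$\operatorname{Loss}(p)\lesssim f_1B\,\frac{\log^2(2+\sigma/B)}{1+\sigma/B}.$$

**Proof.** Use the clock of Theorem 1. Since $\Delta_l(b')\le\Delta_l(b)+1$, the bound (18) also holds for $\Delta_l=\Delta_l(b')$.

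Partition $\{1,\dots,n-1\}$ according to the power of two $u$ for which $u\le1+t_k<2u$. Consider one nonempty interval $[k,l]$ of this partition. By (18), a sufficiently large absolute multiple $r\ge1$ of $\log(2u)$ satisfies

$$E[\Delta_lI_{[\Delta_l>r]}]\lesssim1/u .$$

The third absolute moments of the pieces of $S_k$ sum to at most $3t_k$. By the Berry–Esseen theorem, the distribution function of $S_k$ is within $O(t_k^{-1/2})$ of that of $W_k$. Since $M_k=s_k-S_k$ and $s_k$ is independent of $S_k$,

$$\Pr[|M_k|\le r]\lesssim r/\sqrt u .$$

(This is trivial when $t_k\le1$.) The interval therefore contributes $O(\log^2(2u)/\sqrt u)$ to (9). Summing over powers of two $u>(1+\sigma^2)/2$ proves the theorem. ∎

For example, suppose that all demands are Poisson and that full-fare demand has mean $\mu_1\ge2$. The rounded normal levels then lose $O(f_1\log^2\mu_1/\sqrt{\mu_1})$, whatever the means of the other classes.

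## 4. COMPARISON WITH OTHER MEAN–VARIANCE RULES

We first record that a violation of the last equation in (1) forces a loss. Write

$$P(p)=\Pr[S_k>p_k\text{ for all }k<n].$$

**Lemma 5.** *Suppose that $X_n=C$, that $X_1$ has a density bounded by $O(1/\sigma)$, and that $p$ is nested with $\sigma\le p_1\le p_{n-1}\le C-\sigma$. Then*

$$\operatorname{Loss}(p)\gtrsim\sigma\,(P(p)-f_n)^2 .$$

**Proof.** Add $r\in[-\sigma,\sigma]$ to $p_1,\dots,p_{n-1}$. By (3), each of $s_1,\dots,s_{n-1}$ increases by $r$. Only the sales of classes 1 and $n$ change. Moreover, $P(p)=\Pr[X_1>s_1]$, and $s_1$ is independent of $X_1$. The change in revenue is thus

$$E[\min(X_1,s_1+r)-\min(X_1,s_1)]-f_nr=r\,(P(p)-f_n)+O(r^2/\sigma).$$

Take $r$ to be a small absolute multiple of $\sigma(P(p)-f_n)$. ∎

### 4.1. A Hierarchy of Fare Classes

The example arranges the classes in a binary hierarchy whose standard deviations grow geometrically. At each level, skewness moves the expected number of seats left for class 1 by a fixed fraction of a seat, always in the same direction.

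Let $K$ be a large absolute constant, let $L$ be a positive integer, and let $H\ge1$. Put

$$n=2^L+1,\qquad u_j=HK^j,$$

and suppose that $\sigma\ge u_L^2$. A *block of level $j$* is a set of the form $\{i2^j+1,\dots,(i+1)2^j\}\subseteq\{1,\dots,2^L\}$. For $j\ge1$, the first class of its right half is its *joining class*. Each class $k=2,\dots,2^L$ joins exactly one block. If that block has level $j$, put

$$X_k=5u_j^2-\sqrt{u_j^2-2\eta^2}\;Z_k+\eta(Z_k^2-1), \tag{21}$$

where the $Z_k$ are independent standard normal variables. The mean $5u_j^2$ and the variance $u_j^2$ do not depend on $\eta$.

The two instances use $\eta=1/16$ and $\eta=1/8$. The value $\eta=0$ serves only for comparison. In both instances, completing the square shows that $X_k$ is a nonnegative constant plus $\eta$ times a noncentral chi-square variable. Its Lévy density has the form $(c_1/x+c_2)e^{-x/(2\eta)}$. The ratio of the integrals in (5) is therefore at most $(1-2\eta)^{-3}<3$, and $X_k$ has grain 1.

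Let $X_1$ be gamma with scale $1/4$, variance $\sigma^2$ and mean $\mu=4\sigma^2$. By Stirling's formula, its density is $O(1/\sigma)$ everywhere, is $\gtrsim1/\sigma$ within $2\sigma$ of $\mu$, and has derivative $O(1/\sigma^2)$. Finally, put

$$p_1^*=\mu,\qquad p_k^*=p_{k-1}^*+5u_j^2-u_j,\qquad C=p^*_{n-1}+\mu,\qquad X_n=C,$$

where $j$ is again the level of the block joined by $k$. The fares will be chosen in Subsection 4.2.

Define $Y_k=p_k^*-\mu-(S_k-X_1)$, so that

$$S_k-p_k^*=X_1-\mu-Y_k .$$

Then $Y_1=0$. The increment of $Y$ at a joining class of level $j$, with $u=u_j$, is

$$g^\eta=-u+\sqrt{u^2-2\eta^2}\,Z-\eta(Z^2-1).$$

In particular,

$$g^0=u(Z-1),\qquad g^\eta-g^0=-\eta(Z^2-1)+O(|Z|/u). \tag{22}$$

For a nested $p$, put $N^\eta(p)=\max_{k<n}(Y_k+p_k-p_k^*)$. Then

$$P^\eta(p)=\Pr[X_1-\mu>N^\eta(p)]. \tag{23}$$

Let $\phi$ be the standard normal density. The next proof replaces one variable at a time and uses smooth test functions, as in the contraction method for recursive distributions (Neininger and Rüschendorf 2004).

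**Lemma 6.** *If $K$ is a sufficiently large absolute constant, then for all $H\ge1$, all $L$ and all $\eta\in[0,1/8]$,*

$$\big|EN^\eta(p^*)-EN^0(p^*)+\eta\phi(1)L\big|\le L/1000 .$$

**Proof.** Implied constants in this proof are independent of $K$, provided that $K$ is large.

For a block of level $j$, let $x_j^\eta=(N,T)$ consist of the maximum and the last value of $Y$ on the block, both measured from its first value. Thus $x_0^\eta=0$. A block with halves $x'=(N',T')$ and $x''=(N'',T'')$ and joining increment $g$ has

$$x=\Gamma(x',g,x'')=\big(\max(N',\,T'+g+N''),\ T'+g+T''\big).$$

With $\mathbf e=(1,0)$, adding $d\mathbf e$ to both $x'$ and $x''$ adds $d\mathbf e$ to $\Gamma$.

Let $U_j$ be the sum of the absolute increments inside a block of level $j$. In the maximum norm, $|x_j^\eta|\le U_j$. The ratio $U_j/u_j$ is a weighted sum of variables of the form $|g^\eta|/u$, with total weight at most $\sum_{i\ge0}(2/K)^i\le2$. Since $|g^\eta|/u\le1+|Z|+(1+Z^2)/K$, convexity gives

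$$Ee^{4U_j/u_j}\lesssim1. \tag{24}$$

Let $d_j$ be the first coordinate of $Ex_j^\eta-Ex_j^0$. The second coordinate is zero. Hence the functional

$$\Lambda_j(\psi)=E\psi(x_j^\eta)-E\psi(x_j^0+d_j\mathbf e)$$

vanishes on affine functions. Let $\mathcal C_j$ be the set of twice continuously differentiable functions whose second partial derivatives are bounded in absolute value by $e^{|x|/u_j}$. We prove by induction that, for an absolute constant $A$,

$$|d_j-d_{j-1}+\eta\phi(1)|\le1/1000,\qquad |\Lambda_j(\psi)|\le Au_j\quad(\psi\in\mathcal C_j). \tag{25}$$

The induction starts from $d_0=0$ and $\Lambda_0=0$. Note that (25) implies $|d_j|\le j\le u_j$.

Assume (25) through level $j$, and put $u=u_{j+1}$. Consider any twice continuously differentiable $\psi$ with

$$|\psi|/u+|\nabla\psi|+u|\nabla^2\psi|\lesssim e^{2|x|/u}. \tag{26}$$

Write

$$E\psi(x^\eta_{j+1})-E\psi(x^0_{j+1}+d_j\mathbf e)=I_1+I_2 .$$

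Here $I_1$ is the difference caused by replacing the joining increment $g^\eta$ by $g^0$. The term $I_2$ is the further difference caused by replacing both halves by independent copies of $x_j^0+d_j\mathbf e$. By (22), (24) and (26), $|I_1|\lesssim1$.

To bound $I_2$, put $V=T'+N''-N'$. For fixed $x'$ and $x''$,

$$E\psi(\Gamma(x',g^0,x''))=\int\psi\big(N'+y^+,\ N'-N''+T''+y\big)\,\phi\Big(\frac{y-V}{u}+1\Big)\frac{dy}{u}.$$

Differentiation under the integral shows that the second derivatives of this expression in $(x',x'')$ are $O(u^{-1}e^{2(|x'|+|x''|)/u})$. Average over one half, under either of its two distributions. By (24), the result is $O(1/u)$ times a member of $\mathcal C_j$. Replacing the halves one at a time therefore gives

$$|I_2|\lesssim Au_j/u=A/K .$$

Now take $\psi(N,T)=N$. Then $I_1+I_2=d_{j+1}-d_j$, and

$$I_1=E[(g^\eta+V)^+-(g^0+V)^+].$$

The integrand is at most $|g^\eta-g^0|$ in absolute value. It equals $(g^\eta-g^0)I_{[Z>1]}$ unless

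$$u|Z-1|\le|V|+|g^\eta-g^0| .$$

The right side has mean $O(u/K)$. Separating the case $|Z-1|\le K^{-1/2}$ and using Markov's inequality shows that this exceptional event has probability $O(K^{-1/2})$. Since $E[(Z^2-1)I_{[Z>1]}]=\phi(1)$, (22) and the Cauchy–Schwarz inequality give

$$d_{j+1}-d_j=-\eta\phi(1)+O(K^{-1/4}+A/K). \tag{27}$$

Next take $\psi_0\in\mathcal C_{j+1}$. Subtracting its affine part at the origin and dividing by $u$ produces a function that satisfies (26). If $|d_{j+1}-d_j|\le1$, changing the shift from $d_j$ to $d_{j+1}$ changes the expectation of this function by $O(1)$. Hence

$$|\Lambda_{j+1}(\psi_0)|\le A_0(1+A/K)\,u$$

for an absolute $A_0$. Choose $A=2A_0$. Then choose $K\ge A$ so large that the error in (27) is at most $1/1000$. This proves (25), and summing its first inequality proves the lemma. ∎

### 4.2. The Lower Bound

Fix $K$ as in Lemma 6, enlarging it if necessary. In the instance $\eta=1/16$, let $\tau^*$ be the first $k<n$ with $S_k\le p_k^*$, or $n$ if there is none. For *both* instances, define the fares by

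$$f_k=\Pr[\tau^*\ge k].$$

**Lemma 7.** *These fares are positive and strictly decreasing. There is an absolute constant $\gamma\ge2$ with the following property. If $0<d\le H/3$ and $p$ is nested with $\max_k|p_k-p_k^*|\ge d$, then in the instance $\eta=1/16$,*

$$\operatorname{Loss}(p)\gtrsim d^2\gamma^{-L}/\sigma .$$

**Proof.** Fix $k<n$. For each $j=1,\dots,L$, impose two conditions on the block of level $j$ that contains $k$:

1. The absolute increments inside the half not containing $k$ sum to at most $u_j$.
2. The joining increment lies in $[-3u_j,-2u_j]$ if $k$ is in the left half, and in $[2u_j,3u_j]$ otherwise.

These $2L$ conditions involve disjoint sets of classes. By (22) and (24), each has probability bounded below by a positive absolute constant. Their intersection $\mathcal A_k$ thus has probability at least $\gamma^{-L}$, and it is independent of $X_1$.

On $\mathcal A_k$, induction on the level gives $Y_k\ge Y_i+H$ for all $i\ne k$. Also, $|Y_k|\le8u_L\le\sigma$. By the lower bound on the density of $X_1$, each of the events

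$$\mathcal A_k^+=\mathcal A_k\cap\{0<S_k-p_k^*<d/2\},\qquad \mathcal A_k^-=\mathcal A_k\cap\{-d/2<S_k-p_k^*<0\}$$

has probability $\gtrsim d\gamma^{-L}/\sigma$. On both events, $S_i-p_i^*\ge2d$ for all $i<n$ other than $k$. Thus $\tau^*=n$ on $\mathcal A_k^+$ and $\tau^*=k$ on $\mathcal A_k^-$. This proves the assertion about the fares.

The index $\tau^*$ is a fare clock in this instance, and both integrands in (8) vanish at $p=p^*$. Hence (8) equals $\operatorname{Loss}(p)$ for every nested $p$. Note also that $M_n=-S_{n-1}\le\min(0,\ p_{n-1}-S_{n-1})$.

If $p_k\ge p_k^*+d$ for some $k$, the first integrand is at least $d/2$ on $\mathcal A_k^+$. Otherwise, $p_i<p_i^*+d$ for all $i$, and $p_k\le p_k^*-d$ for some $k$. On $\mathcal A_k^-$ we then have $M_k\le-d/2$ and $S_k\le C$, so the second integrand is at least $d/2$. ∎

**Theorem 3.** *There are absolute constants $L_0$ and $A_1>1$ such that the following holds whenever $L\ge L_0$ and $\sigma\ge A_1^L$. There are two instances with $2^L+1$ classes, grain 1, $f_1=1$ and full-fare standard deviation $\sigma$, having the same fares, capacity, means and variances, such that every nested $p$ satisfies*

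$$\operatorname{Loss}^{(1)}(p)+\operatorname{Loss}^{(2)}(p)\gtrsim L^2/\sigma .$$

**Proof.** Use the two instances above with $d=\gamma^L$ and $H=d^2n^4$. Then $u_L^2\le A_1^L$ for an absolute $A_1$. If $\max_k|p_k-p_k^*|\ge d$, Lemma 7 gives a loss $\gtrsim\gamma^L/\sigma\gtrsim L^2/\sigma$. Assume therefore that $\max_k|p_k-p_k^*|<d$.

Use the same variables $Z_k$ for all $\eta$, and let $J$ be the index that maximizes $Y_k$ when $\eta=0$. Suppose that the values $Y_k$ for $\eta=0$ differ pairwise by more than $4\sqrt H$, and that $\sum_k|g_k^\eta-g_k^0|\le\sqrt H$. Since $d\le\sqrt H$, both $N^\eta(p)$ and $N^\eta(p^*)$ are then attained at $J$.

For $\eta=0$, each pairwise difference is normal with standard deviation at least $H$. Also, $E\sum_k|g_k^\eta-g_k^0|\lesssim n$. The supposition therefore fails with probability $O(n^2/\sqrt H)=O(1/d)$. In every case $|N^\eta(p)-N^\eta(p^*)|\le d$, so

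$$EN^\eta(p)=EN^\eta(p^*)+E[p_J-p_J^*]+O(1).$$

The middle term does not depend on $\eta$. Since $\phi(1)>0.24$, Lemma 6 gives

$$EN^{1/16}(p)-EN^{1/8}(p)\ge L/100-O(1). \tag{28}$$

Let $\rho\gtrsim1/\sigma$ be the density of $X_1$ at $\mu$. By (24), $E[N^\eta(p)^2]\lesssim u_L^2\le\sigma$. Expanding (23) gives

$$P^\eta(p)=\Pr[X_1>\mu]-\rho\,EN^\eta(p)+O(1/\sigma).$$

For large $L$, (28) now implies $P^{1/8}(p)-P^{1/16}(p)\gtrsim L/\sigma$. In at least one instance, then, $|P^\eta(p)-f_n|\gtrsim L/\sigma$.

Finally, $d\le\sigma$ and $p_1^*=C-p_{n-1}^*=4\sigma^2$, so Lemma 5 applies. It gives a loss $\gtrsim L^2/\sigma$ in that instance. ∎

A *mean–variance rule* chooses a nested vector, possibly at random, from the fares, the capacity, the grain, and the means and variances of the demands.

**Corollary 1.** *Fix $f_1$, $B$ and $\sigma$, with $\sigma/B$ larger than a suitable absolute constant. Consider all instances of grain $B$ with highest fare $f_1$ and full-fare standard deviation $\sigma$, with any number of classes. The smallest worst-case expected loss of a mean–variance rule is*

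$$\Theta\!\left(\frac{f_1B^2\log^2(\sigma/B)}{\sigma}\right),$$

*and the normal-fit policy attains this order.*

**Proof.** The upper bound is Theorem 2. For the lower bound, rescale and take the largest $L$ allowed by Theorem 3. A mean–variance rule uses the same distribution of $p$ in both instances. ∎

### 4.3. The EMSR Methods

The EMSRa and EMSRb heuristics (Belobaba 1987, 1992) do not share the guarantee of Theorem 2, even with three classes. Take fares $1$, $1/2$ and $1/4$. Let $X_1$ and $X_2$ both be gamma with scale $1/4$ and variance $\sigma^2$, and let $X_3=C=16\sigma^2$.

With normal fits, both methods set $p_1=EX_1$. Let $\alpha$ be the limit of $\Pr[S_2>p_2]$ as $\sigma\to\infty$. EMSRa adds the upper quartile of the first fit to the median of the second, which gives $\alpha\approx0.317$. EMSRb pools the two classes at the average fare $3/4$, which gives $\alpha=1/3$.

For independent standard normal $Z_1$ and $Z_2$, the variables $Z_2+Z_1$ and $Z_2-Z_1$ are independent and identically distributed. Also, $Z_1\le0$ exactly when the second is at least the first. The central limit theorem therefore gives

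$$P(p)\to\alpha-\alpha^2/2 .$$

The two limits are about $0.267$ and $0.278$, whereas $f_3=0.25$. By Lemma 5, both methods lose at least a constant multiple of $\sigma$. On the same instances, the normal-fit policy loses $O(\log^2\sigma/\sigma)$.

## 5. SUMMARY

For independent demands of bounded grain that book from low fare to high, the Brumelle–McGill equations may be solved with fitted normal distributions at an expected cost of $O(\log^2\sigma/\sigma)$ full fares for large $\sigma$. The cost is bounded for all $\sigma$. These bounds hold uniformly over the number of classes, the fares and the capacity. No rule that sets fixed nested levels from means and variances has a better worst-case order.

The constants have not been optimized and do not give useful numerical estimates for a particular aircraft. The lower bound uses continuous demands and a number of classes that grows as a power of $\sigma$. For smaller $n$ of the form $2^L+1$ with $L\ge L_0$, Theorem 3 gives a lower bound of order $\log^2n/\sigma$. We have not proved a matching upper bound in terms of $n$.
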